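# SEPARABLE NONNEGATIVE MATRIX FACTORIZATION IN THE FEWEST PASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under the convex hull assumption, factorizing a nonnegative matrix amounts to finding the $s$ vertices of the polytope spanned by its $m$ columns. Gradient Vertex Pursuit (GVP) does so in $s$ iterations, each of which reads all the data, provided that no tie occurs. We determine how many readings are needed when memory is sublinear in $m$. Let $d$ be the dimension of the polytope and $k=s-d-1$. We give an algorithm, *Batch Vertex Pursuit* (BVP), that finds all vertices in $\min\{\lceil k/2\rceil,\lfloor d/2\rfloor\}+2\le s/4+2$ passes, with no assumption on ties, rank or conditioning. This number is exactly optimal when $d\ge k+10$, and optimal up to two passes whenever $d\ge5$. The memory of BVP has constants exponential in $s$. A polynomial-time variant stores $O(s)$ columns and makes $k+O(\log s+\log^*m)$ passes.

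***Index Terms*—** Nonnegative matrix factorization, separability, greedy pursuit, extreme points, streaming algorithms

## 1. INTRODUCTION

Nonnegative Matrix Factorization (NMF) seeks nonnegative factors $A,X$ of small inner dimension whose product is a given $n\times m$ matrix $Y$. The problem becomes tractable when $A$ can be assembled from columns of $Y$. Greedy methods collect these columns one by one and scan the matrix for each of them. When the matrix does not fit in memory, the number of scans is a major cost.

**Definition 1** (Pass)**.** *A pass reads the columns $Y_1,\dots,Y_m$ once, in this order. Information about earlier columns is available only through the working memory, and the output is read from the final memory state.*

Tran, Xiong, Chin and Tran [1, Theorems 7 and 9] prove that an iteration of GVP yields one new vertex if its selection problem has a unique solution, so that $s$ iterations yield all of them. We strengthen both statements. One pass can always be made to yield two new vertices, and about $s/4$ passes always yield all of them. We also prove lower bounds that match.

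### 1.1. Notation

Write $[N]=\{1,\dots,N\}$ and $z(y)=(1,y)$. The support function of a finite set $G$ is $h_G(x)=\max_{y\in G}x^Ty$. Constants in $O_s(\cdot)$ and $\Omega_s(\cdot)$ depend only on $s$, and $\log^*$ is the iterated logarithm. Algorithms use exact arithmetic, and their memory is counted in columns, that is, in units of $n$ numbers. Lower bounds count bits.

### 1.2. Problem statement

**Assumption 2** (Convex hull assumption)**.** *The convex hull $\mathcal C$ of the columns of $Y\in\mathbb R^{n\times m}$ has exactly $s<\min\{n,m\}$ vertices.*

Given $s$ and $m$, the task is to output one column index for each vertex. Repeated columns are allowed. The factor $X$ can then be written out in one more pass. Two parameters govern the answer:
$$d=\dim\mathcal C,\qquad k=s-d-1 .$$
Thus $k$ is the dimension of the space of affine dependencies among the vertices, and $k=0$ for a simplex.

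GVP shares its rate of one vertex per iteration with XRAY [2], SNPA [3], and Clarkson's extreme point algorithm [4]. The one-pass method of Benson et al. [5] scans rows and keeps information on every column. Damle and Sun [6] find the vertices in one pass, but their memory grows with the inverse of the smallest solid angle of a normal cone, which Assumption 2 does not bound.

The closest work is on streaming convex hulls. In the plane, Farach-Colton, Li and Tsai [7], improving on Chan and Chen [8], use $O(1/\delta)$ passes and about $sm^\delta$ memory. They also note that planar gift wrapping takes $s/2$ passes. In fixed dimension $d$, Chan and Rahul [9] use $O(\log^d m)$ passes and $s\log^{O(1)}m$ memory. For the related problem of linear programming, Assadi, Karpov and Zhang [10] use $O(d/\delta)$ passes and about $m^\delta$ memory. These bounds do not involve $k$, and they do not determine the number of passes that sublinear memory requires.

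## 2. THEORETICAL FOUNDATION

We develop two ways of finding vertices in batches. The first finds $d+1$ vertices at once and the other $k$ in pairs. The second examines the space of directions, and its cost depends only on $d$. Both resolve ties by the usual lexicographic rule.

**Claim 3.** *For an affine function $g$, let $v(g)$ be the lexicographically largest column among those that maximize $g$. Then $v(g)$ is a vertex, and one pass finds it while storing one column.*

Indeed, optimizing $g$ and then each coordinate in turn selects a decreasing sequence of faces that ends in a point.

The next lemma combines maximum-volume bases, or barycentric spanners [11], with a grid of directions as in the construction of $\varepsilon$-kernels [12].

**Lemma 4.** *Two passes with memory $O_s(\sqrt m)$ find $d+1$ affinely independent vertices. The first pass already gives $d$ and $d+1$ affinely independent columns.*

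*Proof.* Put $e=d+1$. In the first pass, read blocks of $\lceil\sqrt m\rceil$ columns. From the vectors $z(y)$ of each block, keep a maximum-volume basis of their span. At the end choose a maximum-volume basis $B$ among all kept vectors. By Cramer's rule, each of the two stages expresses a vector by at most $e$ vectors with coefficients in $[-1,1]$. The coordinate vector $c(y)$ of $z(y)$ in $B$ therefore lies in $[-e,e]^e$ for every column $y$.

In the second pass, compute $v(a^Tc)$ for all $a\in\{-2e^2,\dots,2e^2\}^e$. Suppose that the coordinate vectors of these vertices do not span $\mathbb R^e$. Then they are orthogonal to some $w$ with $\|w\|_\infty=1$, and we may take $w_i=1$ for some $i$. Round $2e^2w$ to a nearest integer vector $a$. For every column,
$$\big|a^Tc(y)/(2e^2)-w^Tc(y)\big|\le 1/4 .$$
The function $a^Tc/(2e^2)$ equals $1$ on the $i$th member of $B$. Hence $w^Tc\ge3/4$ at the vertex $v(a^Tc)$, a contradiction. ∎

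After the first pass we may identify the affine hull of the data with $\mathbb R^d$. The following lemma is a standard application of random sampling in the manner of Clarkson and Shor [13]. Given a set $R$ of columns, say that a column $y$ *conflicts* with a cone $\Delta$ if $x^Ty>h_R(x)$ for some $x\in\Delta$.

**Lemma 5.** *Let $d\ge2$. Let $R$ consist of $d+1$ affinely independent columns and $r\ge1$ independent uniformly random columns. From $R$ one can compute $O_s(r^{\lfloor d/2\rfloor})$ full-dimensional simplicial cones, called cells, that cover $\mathbb R^d$. With probability at least $1-1/m$, every cell conflicts with only $O_s((m/r)\log m)$ columns.*

*Proof.* Take the barycentric subdivision of the normal fan of $\operatorname{conv}R$. It has one cell for each complete flag of faces of $\operatorname{conv}R$, and $h_R$ is linear on each cell.

To count the flags, triangulate the boundary of $\operatorname{conv}R$ without new vertices. The upper bound theorem [14] says that a simplicial $(d-1)$-sphere with $\nu$ vertices has $O_d(\nu^{\lfloor d/2\rfloor})$ facets. Every flag of faces contains a flag of simplices of the same dimensions, and the latter determines the former. This gives the count.

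A column that conflicts with a cell satisfies $x^Ty>h_R(x)$ for one of the $d$ generators $x$ of the cell. It thus lies in one of $d$ open halfspaces disjoint from $R$. Halfspaces cut out $O_s(m^{d+1})$ subsets of the columns, and a subset of size $j$ misses the sample with probability at most $\exp(-jr/m)$. A union bound completes the proof. ∎

A vertex is *exposed* in a cell $\Delta$ if it is the only maximizer of $x^Ty$ over $y\in\mathcal C$ for some $x$ in the interior of $\Delta$. Every vertex is exposed in some cell, since its normal cone has nonempty interior.

**Lemma 6.** *Let $V$ be a known set of vertices, and let some cells be marked. One pass finds all vertices exposed in marked cells. Each column that it stores conflicts with a marked cell in which a vertex outside $V$ is exposed.*

*Proof.* Store $y$ if $x^Ty>h_{R\cup V}(x)$ for some $x$ in a marked cell. Let $G$ consist of $R$, $V$ and the stored columns. Then $h_G=h_Y$ on every marked cell.

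A finite set has a unique maximizing point in direction $x$ exactly when its support function is differentiable at $x$, and that point is the gradient. So the vertices exposed in a marked cell are exactly the points that are unique maximizers over $G$ for some direction in its interior. Linear programs over $G$ identify them.

If all vertices exposed in $\Delta$ belong to $V$, then $h_V=h_Y$ on a dense subset of $\Delta$, and hence on $\Delta$. Such a cell causes no column to be stored. ∎

We now strengthen [1, Theorem 7]. The idea is to perform all gift-wrapping steps [15] around the known sub-polytope at once. A Fourier–Motzkin elimination shows that they cannot all return the same vertex unless it is the last one.

**Theorem 7.** *Let $V$ be a known nonempty proper subset of the vertices. One deterministic pass finds at least $\min\{2,s-|V|\}$ vertices outside $V$. It stores $O((2^s+n)^2)$ columns, and $O(4^s)$ columns if $V$ is known to span the affine hull of the data.*

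*Proof.* Describe the cone $\mathcal K$ generated by $\{z(v):v\in V\}$ by linear inequalities $g\ge0$, $g\in\mathcal G$. At most $2^s$ are needed for its facets and $2n$ for its linear span. The latter can be dropped if $V$ spans the affine hull of the data. Write $g(y)$ for $g(z(y))$. During the pass compute the following.

- For each $g\in\mathcal G$, the vertex $v(-g)$.
- For each pair $(g,g')$, the column $v_{g,g'}$ that minimizes $g'(y)/(-g(y))$ among the columns with $g(y)<0$, if there are any. Ties go to the smallest $g(y)$ and are then broken lexicographically.

Let $I$ be the set of those $g$ that are negative on some column. It is known after the pass, and it is nonempty because some vertex is missing from $V$. Report $v(-g)$ for $g\in I$, and $v_{g,g'}$ for $g\in I$, $g'\notin I$. All these points lie outside $\operatorname{conv}V$.

Each reported $v_{g,g'}$ is a vertex. To see this, let $\theta\ge0$ be the minimal ratio. The function $g'+\theta g$ is nonnegative on columns with $g<0$ by the choice of $\theta$, and on the other columns because $g'\ge0$ there. Its zero set in $\mathcal C$ is therefore a face. The point $v_{g,g'}$ is obtained by minimizing $g$ on this face and breaking ties lexicographically, so it is a vertex.

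Suppose that all reported points equal one point $b$. We show that every column $y$ lies in $\operatorname{conv}(V\cup\{b\})$. We have $g(b)<0$ for all $g\in I$. Set
$$\lambda=\max\Big\{0,\ \max_{g\in I}\frac{g(y)}{g(b)}\Big\}.$$
Then $g(y)\ge\lambda g(b)$ for all $g\in I$. Now let $g'\notin I$. If $\lambda=0$, then $g'(y)\ge0=\lambda g'(b)$. Otherwise $\lambda=g(y)/g(b)$ for some $g\in I$ with $g(y)<0$. Since $b=v_{g,g'}$,
$$\frac{g'(y)}{-g(y)}\ge\frac{g'(b)}{-g(b)},$$
and again $g'(y)\ge\lambda g'(b)$.

Thus $z(y)-\lambda z(b)\in\mathcal K$. Comparing first coordinates shows that $y$ is a convex combination of $b$ and $V$. Hence $b$ is the only vertex outside $V$. ∎

## 3. BATCH VERTEX PURSUIT ALGORITHM

The first pass reveals $d$ and $k$, and the algorithm then takes the shorter of the two routes.

**Algorithm 8** (**BVP**).

**Input:** *a matrix $Y$ satisfying Assumption 2, and the numbers $s$ and $m$.*
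**Output:** *the vertex set $V$ of $\mathcal C$, with column indices.*
**Procedure:**

1. *Run the first pass of Lemma 4. In the same pass, draw $\lceil\sqrt m\rceil$ independent uniformly random columns.*
2. *If $\lceil k/2\rceil\le\lfloor d/2\rfloor$, run the second pass of Lemma 4. Apply Theorem 7 until $s$ vertices are known, and stop.*
3. *Otherwise set $T=\lfloor d/2\rfloor+1$ and $r=\lceil m^{1/T}\rceil$. Build the cells of Lemma 5 from the first $r$ samples. Let $U$ be their number, and set $q=U^{1/T}$ and $V=\emptyset$.*
4. *For $t=1,\dots,T$, mark each cell afresh and independently with probability $\pi_t=q^{t-T}$. Run the pass of Lemma 6, add the vertices found to $V$, and discard the other columns stored in that pass.*

**Theorem 9** (Correctness of BVP)**.** *Under Assumption 2, BVP always returns all vertices, after at most*
$$\min\{\lceil k/2\rceil,\lfloor d/2\rfloor\}+2\ \le\ \lfloor s/4\rfloor+2 \tag{1}$$
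*passes. If it stops in step 2, it needs no randomness and its memory is $O_s(\sqrt m)$. Otherwise its expected peak memory is $O_s(m^{1-1/T^2}\log m)$.*

*Proof.* In step 2, at most $k$ vertices are missing after two passes. Theorem 7 finds them in $\lceil k/2\rceil$ more.

Step 3 is reached only if $d\ge2$, since $d\le1$ forces $k=0$. So $T\ge2$, and enough samples are available. As $\pi_T=1$, the last round marks every cell and finds every vertex. The number of passes is $T+1=\lfloor d/2\rfloor+2$. The inequality in (1) follows from $\lceil k/2\rceil+\lfloor d/2\rfloor\le s/2$.

It remains to bound the memory in step 4. Fix $R$. Call a cell *costly* in round $t$ if it is marked and a vertex not found earlier is exposed in it. Round 1 has at most $\pi_1U=q$ costly cells in expectation.

Let the vertex $b$ be exposed in $a_b$ cells. It is still unknown at the start of round $t\ge2$ only if none of those cells was marked in round $t-1$. The expected number of costly cells in round $t$ is therefore at most
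$$\sum_b \pi_t\,a_b\,(1-\pi_{t-1})^{a_b}\le s\,\frac{\pi_t}{\pi_{t-1}}=sq .$$
Lemma 5 gives $U=O_s(r^{T-1})$, so $q=O_s(r^{1-1/T})$. If the conflict bound of that lemma holds, then by Lemma 6 a round stores
$$O_s\big(q\,(m/r)\log m\big)=O_s\big(m^{1-1/T^2}\log m\big)$$
columns in expectation. The conflict bound fails with probability at most $1/m$, which adds at most one column to the expectation. The samples and the cells take $O_s(m^{1-1/T})$ memory. Summing over the $T$ rounds bounds the peak. ∎

**Remark.** By Markov's inequality, we can turn the expected memory bound into a strict one, at the price of a factor $\log m$ and a failure probability $O(1/\log m)$. For fixed $n$ and $s$, every number that BVP needs is an index, a mark, or a fixed rational function of boundedly many entries. On entries of $O(\log m)$ bits it therefore uses $m^{1-\Omega_s(1)}$ bits, and it falls within the model of Section 4.

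**Computational complexity.** BVP runs in polynomial time for each fixed $s$, but its constants are exponential in $s$. The following variant avoids this. Its thinning step is the online leverage score rule of Woodruff and Yasuda [16], applied repeatedly.

**Proposition 10.** *Under Assumption 2, a deterministic algorithm finds all vertices in $k+O(\log s+\log^*m)$ passes while storing $O(s)$ columns. It uses $O(nms)$ operations per pass, and at most $m+k$ projections of a column onto a sub-polytope in total.*

*Proof.* We first find $d+1$ affinely independent vertices. Let $a_1,\dots,a_m$ be the images of the vectors $z(Y_j)$ under a linear map, and suppose that they span $\mathbb R^e$. Initially $e=d+1$, and one pass finds such a map. For $K\ge1$, call $A=\sum_j\omega_ja_ja_j^T$ a *$K$-design* if $\omega\ge0$, $\sum_j\omega_j\le Ke$, and $a_ja_j^T\preceq A$ for all $j$. Only the matrix $A$ is stored. One pass computes the $m$-design $\sum_ja_ja_j^T$.

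*Thinning.* Given a $K$-design $A$, start from $A'=A/(2K)$. In one pass, whenever $a_j^TA'^{-1}a_j>1$, add $a_ja_j^T$ to $A'$. Let $J$ be the set of added indices and $x=|J|/e$. At the end $a_ja_j^T\preceq A'$ for all $j$.

Each addition at least doubles the determinant, while $\operatorname{tr}(2KA^{-1}A')\le e+2K|J|$. The inequality of arithmetic and geometric means gives
$$2^x\le1+2Kx\le K\,2^{(x+3)/2}.$$
Thus $x\le2\log_2K+3$, and $A'$ is a $(2\log_2K+4)$-design. After $O(\log^*m)$ such passes, in which $J$ is not stored, we have a $64$-design.

*Selection.* Thin a $64$-design once more and keep the vectors $a_j$, $j\in J$. Now $A'$ is a $16$-design and $|J|\le16e$. For the analysis, choose coordinates in which $A'$ is the identity. Then $\|a_j\|\le1$ for all $j$. Hence $\operatorname{tr}(A/(2K))\le e/2$, and so $\sum_{j\in J}\|a_j\|^2\ge e/2$.

In one pass, use Claim 3 to find for each $j\in J$ a vertex whose image $v_j$ has the largest inner product with $a_j$. The matrix $H=\sum_{j\in J}v_ja_j^T$ has trace at least $e/2$. Since $\sum_{j\in J}a_ja_j^T\preceq A'$, we also have $\|H\|_F^2\le|J|$. Therefore
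$$\operatorname{rank}H\ge(\operatorname{tr}H)^2/\|H\|_F^2\ge e/64 .$$
Keep $\lceil e/64\rceil$ vertices with independent images, and pass to the quotient by those images. If $e=1$ we are done. Otherwise the new dimension is at least $e/2$, so the image of $A'$ is a $32$-design and selection can be repeated. After $O(\log s)$ repetitions we have $d+1$ affinely independent vertices.

*Completion.* Each of the other $k$ vertices takes one GVP step. Scan to the first column $Y_l$ outside the current sub-polytope, and let $R_l$ be its Euclidean projection residual. Every point of the sub-polytope, and hence every earlier column, has a smaller inner product with $R_l$ than $Y_l$ has. The rest of the same pass therefore finds the new vertex $v(y\mapsto R_l^Ty)$. As in [4], a column found to be inside is never tested again, so there are at most $m+k$ projections. ∎

**Table 1.** Exact vertex identification without conditioning assumptions.

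| Method | Passes | Columns stored |
|---|---|---|
| GVP [1], Clarkson [4] | $s$ | $O(s)$ |
| Chan–Rahul [9], fixed $d$ | $O(\log^dm)$ | $s\log^{O(1)}m$ |
| Proposition 10 | $k+O(\log s+\log^*m)$ | $O(s)$ |
| BVP | $\min\{\lceil k/2\rceil,\lfloor d/2\rfloor\}+2$ | $O_s(m^{1-\Omega_s(1)})$ |

## 4. LOWER BOUNDS

This section shows that (1) is sharp. The algorithms considered may be randomized, may know $d$ and $k$, and may take unlimited time.

**Theorem 11.** *Fix $d$ and $k$, and let $s=d+k+1$ and $n=s+1$. Suppose that an algorithm uses $o(m)$ bits of memory. Suppose also that it finds the vertices with probability at least $2/3$ for every nonnegative matrix with these parameters whose entries are rationals of $O_s(\log m)$ bits.*

1. *If $d\ge5$, it makes at least $\min\{\lceil k/2\rceil+1,\lceil d/2\rceil\}$ passes.*
2. *If $d\ge k+10$, it makes at least $\lceil k/2\rceil+2$ passes.*

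The first bound is within two of (1), and the second equals it. For $s\ge9$, taking $d=2\lceil s/4\rceil-1$ shows that the worst case over all polytopes with $s$ vertices lies between $\lceil s/4\rceil$ and $\lfloor s/4\rfloor+2$ passes.

### 4.1. Pointer chasing

A *chain of length $p$* consists of a start $u_1\in[N]$, maps $f_1,\dots,f_{p-1}:[N]\to[N]$, and a map $f_p:[N]\to\{0,1\}$. Put $u_{t+1}=f_t(u_t)$, and call $u_{p+1}$ the *answer*. A stream *presents* the chain if it consists of $p+1$ blocks of fixed lengths that depend only on $f_p,\dots,f_1,u_1$, respectively and in this order. The following lemma is a standard bound [17, 18]. We include a proof of the form that we need.

**Lemma 12.** *For fixed $p$, an algorithm that finds the answer with probability at least $2/3$ in $p$ passes over such a stream uses $\Omega(N)$ bits.*

*Proof.* Choose the start and the maps independently and uniformly. By averaging, we may assume that the algorithm is deterministic. Let it use $\beta$ bits. List its states at the ends of the blocks in pass 1, then $u_1$, then its states in pass 2, then $u_2$, and so on up to $u_p$. The list has entropy at most $\Lambda=p(p+1)\beta+p\log_2N$.

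Each entry is a function of the earlier entries and of one of $f_p,\dots,f_1,u_1$. These $p+1$ inputs therefore stay independent given any prefix of the list, and an entry changes only the conditional law of the input that it uses.

Let $Z_t$ be the prefix ending with $u_t$, with $Z_0$ empty. Let $Z'_t$ be the prefix ending with the state after block $f_t$ in pass $t$. By the order of the blocks, $u_t$ has the same law given $Z'_t$ as given $Z_{t-1}$. Likewise $f_t$ has the same law given $Z_t$ as given $Z'_t$.

Let $\delta_t$ be the expected total variation distance from uniform of $u_{t+1}$ given $Z_t$, so that $\delta_0=0$. Let $\phi(Z'_t,u)\in[0,1]$ be the distance from uniform of $f_t(u)$ given $Z'_t$. Then
$$\delta_t=\mathbb E\,\phi(Z'_t,u_t)\le\delta_{t-1}+\frac1N\sum_u\mathbb E\,\phi(Z'_t,u)\le\delta_{t-1}+\sqrt{\Lambda/N}.$$
The last step uses the inequalities of Pinsker and Jensen, together with the mutual information bound $\sum_uI(f_t(u);Z'_t)\le\Lambda$, which holds because the values $f_t(u)$ are independent.

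The success probability is at most $1/2+\delta_p$. Hence $\Lambda\ge N/(36p^2)$. ∎

### 4.2. Encoding a chain in a polytope

Say that a list of points *encodes* a chain if it presents the chain, has $O_s(N)$ points with rational coordinates of $O_s(\log N)$ bits, and the positions of its vertices determine the answer. Below, $N\ge2$, and all implied constants depend only on $s$.

**Lemma 13.** *If $p\ge1$, $d\ge\max\{2p+1,5\}$ and $k\ge2p-1$, then chains of length $p$ can be encoded by lists whose hull has dimension $d$ and exactly $s=d+k+1$ vertices.*

*Proof.* **The points.** Put $e=d-3$. Our points are affine functions on $\mathbb R^2\times\mathbb R^e$, which form a vector space of dimension $d$. Let $\iota$ be the constant function $1$. Name the coordinates of $\mathbb R^2$ as $(\xi_1,\zeta_1)$, and $2p-2$ of the coordinates of $\mathbb R^e$ as $(\xi_t,\zeta_t)$, $2\le t\le p$.

Let $b=s-2p-2$. Since $b\ge e+1$ and $e\ge2$, there is a rational polytope in $\mathbb R^e$ with $b$ facets and with the origin in its interior. Dilate it by a sufficiently large integer of order $N^2$. We obtain a polytope
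$$Q=\{g_1\ge0,\dots,g_b\ge0\}\supseteq[-3N^2,3N^2]^e$$
with integer affine functions $g_i$. For each $i$ there is a point of norm $O(N^2)$ at which $g_i\le-1$ and all other $g_j\ge0$. Because $Q$ is bounded, some convex combination of the $g_i$ equals $c\iota$, and evaluating at the origin gives $c\ge1$. Put $\widehat Q=[-3N^2,3N^2]^2\times Q$.

For $u\in[N]$ define
$$D_t^u=\zeta_t-2u\xi_t+u^2,\qquad E_t^u=\xi_t-u,\qquad G_t^{u,\pm}=-D_t^u\pm LE_t^u .$$
Choose integers $L\ge4\max|D_t^u|$ and then $M\ge2+4\max|G_t^{u,\pm}|$, both of size $N^{O(1)}$. The maxima are over $\widehat Q$ and all indices. Form the following layers.

- Layer $0$ consists of $g_1,\dots,g_b$.
- Layer $1$ consists of $\xi_1-u_1$, $\ \zeta_1-u_1^2$, and the negative of their sum.
- Layer $t+1$, for $1\le t<p$, consists of the two functions $MD_t^u+G_{t+1}^{f_t(u),\pm}$ for each $u\in[N]$.
- Layer $p+1$ consists of $MD_p^u-1$ and the zero function for each $u\in[N]$. The bit $f_p(u)$ decides which of the two is listed first.

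A function $w$ of layer $t$ contributes the point $\rho^{-t}w$, where $\rho=N^{O(1)}$ is a large integer that does not depend on the chain. Listing the layers in decreasing order presents the chain.

Call a function, and its point, *true* if it belongs to layer $0$ or $1$, or if it is a nonzero function of layer $t+1$ with index $u=u_t$. There are $b+3+2(p-1)+1=s$ true points. Let $P$ be their hull. The origin is the average of the three points of layer 1, so it lies in $P$ and is not a vertex. Layers 0 and 1 span the space, so $\dim P=d$. Note also that $P$ contains the segment $[0,\iota]$.

**Every true point is a vertex of $P$.** Let $x^*$ have $(\xi_t,\zeta_t)=(u_t,u_t^2)$ for all $t\le p$, and all other coordinates zero. It lies in $\widehat Q$, and the true functions of layers $1,\dots,p$ vanish there.

For each true $w$ we give a point $x$ of norm $O(N^2)$ at which $w(x)\le-1$, while all other true functions of the same or lower layers are nonnegative.

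- For layer 0, such points were noted above.
- For layer 1, shift $(\xi_1,\zeta_1)$ in $x^*$ by $(-1,0)$, $(0,-1)$ or $(1,0)$.
- For the function with sign $\pm$ in layer $t$, $2\le t\le p$, replace $(\xi_t,\zeta_t)$ in $x^*$ by $(u_t\mp1,\,u_t^2\mp2u_t)$. There $D_t^{u_t}=0$ and $E_t^{u_t}=\mp1$.
- For layer $p+1$, take $x^*$.

Evaluation at $x$ is a linear functional. If $w$ is in layer $t$, this functional is at most $-\rho^{-t}$ at the point of $w$, and at least $-\rho^{-t-1}N^{O(1)}$ at every other true point. For large $\rho$ the point of $w$ is its unique minimizer over $P$.

**Every other point is a non-vertex of $P$.** For $1\le t\le p$, let $Q_t$ be the set on which all true functions of layers $0,\dots,t$ are nonnegative. Then $x^*\in Q_t\subseteq\widehat Q$. We claim that
$$D_t^{u_t}\le0\quad\text{and}\quad|E_t^{u_t}|\le1/4\qquad\text{on }Q_t. \tag{2}$$
For $t=1$ both functions vanish on $Q_1$. If (2) holds for $t<p$, then on $Q_{t+1}$ we have $G_{t+1}^{u_{t+1},\pm}\ge-MD_t^{u_t}\ge0$. Hence $L|E_{t+1}^{u_{t+1}}|\le-D_{t+1}^{u_{t+1}}\le L/4$, which proves (2) for $t+1$.

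Let $w'$ be a nonzero function of layer $t+1$ with index $u\ne u_t$, and let $w$ be a true function of that layer. By (2), on $Q_t$,
$$D_t^u-D_t^{u_t}=(u-u_t)^2-2(u-u_t)E_t^{u_t}\ge1/2 .$$
The choice of $M$ gives $w'-w\ge1$ on $Q_t$. Take an integer $W=N^{O(1)}$ with $W\ge2$ and $W\ge\max_{\widehat Q}|w|$. Then $Ww'-(W-1)w=W(w'-w)+w$ is nonnegative on $Q_t$.

Since $Q_t$ is nonempty and $\iota$ is a nonnegative combination of the $g_i$, Farkas' lemma gives
$$Ww'-(W-1)w=\sum_i\lambda_iw_i,\qquad\lambda_i\ge0,$$
with true functions $w_i$ from layers $t_i\le t$. By Carathéodory's theorem we can take the $w_i$ linearly independent. All functions here have integer coefficients of size $N^{O(1)}$, so Cramer's rule gives $\sum_i\lambda_i\le N^{O(1)}$. We take $\rho$ larger than this bound. Now
$$\rho^{-t-1}w'=\Big(1-\frac1W\Big)\rho^{-t-1}w+\sum_i\frac{\lambda_i}{W\rho^{\,t+1-t_i}}\;\rho^{-t_i}w_i .$$
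The weights sum to at most one, and the remainder can be placed on $0\in P$. So the point of $w'$ lies in $P$. It has positive weight on a different point, and hence it is not a vertex.

Thus layer $p+1$ contains exactly one vertex, and the parity of its position gives $f_p(u_p)$. ∎

To obtain the exact bound, we lengthen the chain by one step without changing $k$. We do this by replacing each point of layer 1 with a triangle.

**Lemma 14.** *Under the hypotheses of Lemma 13, chains of length $p+1$ can be encoded by lists whose hull has dimension $d+6$ and exactly $s+6$ vertices.*

*Proof.* Index the longer chain as $u_0,f_0,f_1,\dots,f_p$, with $u_1=f_0(u_0)$. Take the construction above with $\rho\ge64N^6$. Its three points in layer 1 have the form $y_i=\ell_i+\beta_i(u_1)\iota$, where $\ell_i$ does not depend on the chain and $|\beta_i|\le2N^2/\rho$. Put $\nu_i=(\iota/2-\ell_i)/2$.

Consider the unit vectors $a_u=(u^2-1,\,2u)/(u^2+1)$ for $u\in[N]$. Let $a=a_{u_0}$, and let $a^\perp$ be its rotation by a right angle. For $u\ne u_0$,
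$$a_u=(1-\delta)a+\tau a^\perp,\qquad \frac1{2N^4}\le\delta=\frac{2(u-u_0)^2}{(u^2+1)(u_0^2+1)}\le1,\qquad|\tau|\le1. \tag{3}$$
Add two new coordinates for each $i\in\{1,2,3\}$. Replace $y_i$ by the points
$$A_i(u)=\big(\ell_i+\nu_i+2\beta_i(f_0(u))\iota,\ a_u\big)\quad(u\in[N]),\qquad B_i^\pm=\big(\ell_i-\nu_i,\ -a\pm8N^4a^\perp\big).$$
The second component occupies the $i$th pair of new coordinates. All other new coordinates, including those of the old points, are zero. List the $A_i(u)$ after layer 2, and then the $B_i^\pm$ and layer 0. This presents the longer chain.

Let $P'$ be the hull of the remaining true points and the nine points $A_i(u_0),B_i^\pm$. Since
$$\tfrac12A_i(u_0)+\tfrac14B_i^++\tfrac14B_i^-=(y_i,0),$$
$P'$ contains $P$. It also spans the six new directions, so its dimension is $d+6$. The linear map
$$(y,c_1,c_2,c_3)\mapsto y-\sum_i(a^Tc_i)\big(\nu_i+\beta_i(u_1)\iota\big)$$
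fixes the old points and sends $A_i(u_0)$ and $B_i^\pm$ to $y_i$. It maps $P'$ onto $P$, so the preimage in $P'$ of each vertex of $P$ is a face. That face is a triangle for each $y_i$ and a point otherwise. Hence $P'$ has exactly $s+6$ vertices.

Finally, let $u\ne u_0$, with $\delta,\tau$ as in (3). Put weight $\alpha=1-3\delta/4$ on $A_i(u_0)$, weights $\delta/8\pm\tau/(16N^4)\ge0$ on $B_i^\pm$, and weight $\delta/2$ on $(\sigma\iota,0)$, where
$$\sigma=\frac12+\frac4\delta\big(\beta_i(f_0(u))-\alpha\beta_i(u_1)\big).$$
The weights sum to one, and substitution shows that the combination equals $A_i(u)$. Moreover $|\sigma-1/2|\le32N^6/\rho\le1/2$, so $\sigma\iota\in P$. Thus $A_i(u)$ lies in $P'$ and is not a vertex. The old non-vertices remain non-vertices, and layer $p+1$ reveals the answer as before. ∎

*Proof of Theorem 11.* Any encoding can be made into an admissible matrix. Choose $N=\Theta_s(m)$, pad the list to $m$ points with copies of the origin, append zero rows, and translate by a vector depending only on $s$ and $N$ to make all entries nonnegative. By Lemma 12, an encoding of chains of length $p$ then forces at least $p+1$ passes.

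Part 1 is trivial for $k=0$. For $k\ge1$, apply Lemma 13 with $p=\min\{\lceil k/2\rceil,\lfloor(d-1)/2\rfloor\}$.

For part 2 with $k\ge1$, apply Lemma 14 with $p=\lceil k/2\rceil$ and with $d-6$ in place of $d$. This is allowed because $d-6\ge k+4\ge\max\{2p+1,5\}$.

For part 2 with $k=0$, we encode a chain of length one directly. For each $u$, list $a_u$ and $0$ in an order given by $f_1(u)$. Then list $-a\pm8N^4a^\perp$, where now $a=a_{u_1}$. By (3), the hull is the triangle formed by these two points and $a_{u_1}$. The position of $a_{u_1}$ gives the answer. Adding $d-2$ unit vectors in new coordinates produces a simplex of dimension $d$. ∎

## 5. CONCLUSIONS

With sublinear memory, the number of passes needed for separable NMF is $\min\{d,k\}/2$ up to an additive constant, and it is exactly $\lceil k/2\rceil+2$ when $d\ge k+10$. The $s$ iterations of GVP can therefore always be reduced to about $s/4$, and in the worst case no further. These results concern exact data, and we make no claim about noise. It remains open to find the additive constant when $d<k+10$. It is also open whether time polynomial in $s$ allows $k/2$ in place of the leading term $k$ in Proposition 10.
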